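# A Sharp Factor-Four Comparison of Random and Optimal Features in Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast consensus+innovation estimation can converge when each of $n$ agents observes only an $m$-dimensional part of an $M$-dimensional parameter. Speed is measured by the smallest eigenvalue of the matrix that drives the mean error. We bound this eigenvalue over all choices of features and data of a given rank and power. We then show that, on every connected graph, random cosine features match the best such choice once their local data sets and batches are slightly more than four times larger. This holds with high probability for Gaussian inputs of dimension at least a constant times $\log M$, provided that $m$ is at least a constant times $\log^2 n$. The factor four is sharp, as is the loss $(\sqrt k-1)^2$ incurred with any smaller factor $k>1$. We also obtain a rate that does not deteriorate with the network size, and exact asymptotics on rings and tori.

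## I. Introduction

Drawing the hidden layer of a shallow network at random turns training into linear estimation [1]. A network of agents can then fit the output layer with a consensus+innovation update [2], in which each agent averages the estimates of its neighbors and corrects the result with its own measurements. Wang and Shahrampour [3] analyzed this scheme when the parameter is globally identifiable but locally unobservable. Their convergence rate and their variance bound both depend on the smallest eigenvalue of

$$B=L\otimes I_M+c\,\mathrm{diag}[G_1,\dots,G_n].$$

Here $L$ is the graph Laplacian, $c$ is the batch size, and the $G_i$ are singular second-moment matrices of the local features. In [3], this eigenvalue is only argued to be positive. We ask how large it can be, and how much is lost by using random features instead of features tailored to the graph.

The usual way to estimate such an eigenvalue separates consensus from disagreement, as in [4]. The resulting bound is at most of the order of the spectral gap, which is $n^{-2}$ on a ring. Statistical guarantees for decentralized random-feature regression also depend on the gap [5]. For a scalar parameter, the question concerns grounded Laplacians, for which cut and interlacing bounds are known [6], [7]. A finite-horizon obstruction based on the rank of nearby measurements appears in [8]. To our knowledge, none of these works compares random observations with optimal ones on a general graph.

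For free random models, spectral edges are given by variational formulas that go back to Lehner [9]. The quantity $\Lambda$ used below is a version of the lower-edge formula of Parmaksiz and van Handel [10] (see also [11]), and we do not claim it as new. Such formulas transfer to Gaussian matrices and to sums of small independent matrices [12], [13]. Cosine features have dependent coordinates, so we use the barrier method of [14], [15] instead. We borrow the regularizing shifts of Chafaï and Tikhomirov [16] and the use of several simultaneous barriers from [17].

Our main contribution is a converse: after a fourfold rescaling, the formula for *random* features bounds the rate of *every* choice of features. Its proof rests on a matrix-valued form of the subadditivity of capacity. We also prove that cosine features attain the formula under the conditions in the abstract, with a finite-sample guarantee that is uniform over graphs. Together, these results give a comparison whose constants cannot be improved.

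## II. Problem Statement

**Notation:**

| Symbol | Meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $X_{ij}$ | the $(i,j)$ block, of size $M\times M$, of an $nM\times nM$ matrix $X$ |
| $\mathrm{diag}[V_i]$ | the diagonal or block-diagonal matrix with entries $V_i$ |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $\rho$ | the locally observed fraction $m/M$ |

### A. Network Model and Estimation Update

**Assumption 1.** The $n\ge2$ agents form a connected undirected graph with unit edge weights and Laplacian $L$.

At time $t$, agent $i$ receives $y_{i,t}=H_{i,t}\theta+v_{i,t}$. The $c$ rows of $H_{i,t}$ are freshly sampled feature vectors in $\mathbb R^M$, and the noise is independent and centered. With $P=I_n-\alpha L$, the update of [3] is

$$\hat\theta_{i,t+1}=\sum_jP_{ij}\hat\theta_{j,t}+\alpha H_{i,t}^\top(y_{i,t}-H_{i,t}\hat\theta_{i,t}).$$

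Put $V_i=\mathbb E[H_{i,t}^\top H_{i,t}]=cG_i$. The stacked error satisfies

$$\mathbb E[e_t]=(I-\alpha B)^te_0,\qquad B=L\otimes I_M+\mathrm{diag}[V_i].$$

We call $\lambda_{\min}(B)$ the *rate*. For every $\alpha$, some nonzero initial error has $\|\mathbb E[e_t]\|=|1-\alpha\lambda_{\min}(B)|^t\|e_0\|$, and this is the worst case when $\alpha\le1/\|B\|$. Comparing rates therefore compares estimators at a common small step size. We do not optimize the step size.

### B. Local Measurements

An *$(m,c)$-design* is a family $V_1,\dots,V_n\succeq0$ with

$$\operatorname{rank}V_i\le m,\qquad \operatorname{Tr}V_i\le cM.$$

This covers all feature maps and data distributions of local rank at most $m$ whose features have average mean square at most one. Features known only to satisfy $|\phi|\le\sqrt2$, as in [3], give an $(m,2c)$-design. We allow any real $c>0$, which amounts to rescaling the innovation term.

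Let $\lambda_{\rm opt}(m,c)$ be the largest rate of an $(m,c)$-design on the given graph. We compare it with a model that ignores the graph.

**Assumption 2.** The feature vector is $h(x)=\big(\sqrt2\cos(\nu_l^\top x+b_l)\big)_{l\in[M]}$, with $\nu_l\sim\mathcal N(0,I_d)$ and $b_l\sim\mathcal U(0,2\pi)$. Agent $i$ stores $m$ inputs $x_{ij}\sim\mathcal N(0,\sigma_x^2I_d)$ and samples its batches uniformly from them. All these variables are independent, and

$$(1+\sigma_x^2)^{d/2}\ge M^6 .$$

For $\sigma_x=1$, the last condition reads $d\ge12\log_2M$, so it allows $M\gg d$. In this model,

$$V_i=\frac cm\sum_{j=1}^mh(x_{ij})h(x_{ij})^\top,$$

and the parameter is locally unobservable when $m<M$. We write $\lambda_{\rm rand}(m,c)$ for the resulting rate.

## III. Main Theoretical Results

For $s\in\mathbb R^n$ with $L+\mathrm{diag}[s_i]\succ0$, define

$$K(s)=(L+\mathrm{diag}[s_i])^{-1},\qquad T_i(s)=\Big(\frac1c+\frac{K_{ii}(s)}{\rho}\Big)^{-1},$$

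and let

$$\Lambda(\rho,c)=\sup_s\ \min_{i\in[n]}\{T_i(s)-s_i\}.\tag{1}$$

This quantity involves only the graph, $\rho$ and $c$, and it is nondecreasing in both arguments. Replacing $(\rho,c)$ by $(k\rho,kc)$ multiplies each $T_i$ by $k$. All proofs are in the Appendix.

### A. A Limit for All Features

**Theorem 1.** Under Assumption 1, for all $m\le M$, $c>0$ and $1<k\le4$,

$$(\sqrt k-1)^2\,\lambda_{\rm opt}(m,c)\le\Lambda(k\rho,kc).$$

In particular, $\lambda_{\rm opt}(m,c)\le\Lambda(4\rho,4c)$. $\square$

The bound is deterministic. It holds however the agents coordinate the subspaces they observe.

### B. The Rate of Random Features

**Theorem 2.** Let Assumptions 1–2 hold.

(i) There is an absolute constant $C$ with the following property. If $\varepsilon,\delta\in(0,1)$ and

$$\min\{m,M\}\ge C\varepsilon^{-5}\log^2(n/\delta),\tag{2}$$

then, with probability at least $1-\delta-24/M$,

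$$\lambda_{\rm rand}(m,c)\ge\Lambda\big((1-\varepsilon)\rho,(1-\varepsilon)c\big).$$

(ii) Fix the graph and $c$. If $M\to\infty$ and $m/M\to\rho\in(0,\infty)$, then $\lambda_{\rm rand}(m,c)\to\Lambda(\rho,c)$ in probability. $\square$

Part (i) has no additive error, so it remains informative when the rate is very small. The graph enters condition (2) only through $\log n$.

### C. The Sharp Comparison

**Theorem 3.** Let Assumptions 1–2 hold, and let $1<k\le4$.

(i) Suppose that $m\le M$ satisfies (2), that $m'\ge km/(1-\varepsilon)$, and that $c'\ge kc/(1-\varepsilon)$. Then, with probability at least $1-\delta-24/M$,

$$\lambda_{\rm rand}(m',c')\ge(\sqrt k-1)^2\,\lambda_{\rm opt}(m,c).$$

(ii) For all $c,\tau>0$, there is a complete graph on which, for $M=nm$ and $m\to\infty$, we have $\lambda_{\rm opt}(m,c)\ge c/(1+c)$ and

$$\lambda_{\rm rand}(\lceil km\rceil,kc)\le\big((\sqrt k-1)^2+\tau\big)\lambda_{\rm opt}(m,c)$$

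with probability tending to one. $\square$

Thus any oversampling factor above four makes up for all possible feature design, and no factor below four does so on every graph. The number $(\sqrt k-1)^2$ is the Marchenko–Pastur lower edge, which a single machine obtains when it replaces an orthonormal basis by $kM$ random unit vectors. For $k\le4$, the theorem says that no network topology makes this loss worse.

## IV. Explicit Rates

We now evaluate the bounds analytically.

**Arbitrary networks:** Random features have a rate that does not deteriorate as the network grows.

**Corollary 4.** Let Assumptions 1–2 hold, with $c\ge1$ and $4/n\le\rho<1$. If (2) holds with $\varepsilon=1/10$, then with probability at least $1-\delta-24/M$,

$$\lambda_{\rm rand}(m,c)\ge\rho^2/27 .$$

On the ring, $\lambda_{\rm opt}(m,c)\le16\rho^2$. $\square$

**Rings and tori:** On the torus $(\mathbb Z/N\mathbb Z)^\kappa$, the leading constants can be identified. Let

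$$g_\kappa(s)=\int_{[-\pi,\pi]^\kappa}\frac{(2\pi)^{-\kappa}\,d\vartheta}{s+\sum_{a=1}^\kappa(2-2\cos\vartheta_a)} .$$

**Proposition 5.** Let Assumption 2 hold, and fix $c>0$ and $\kappa$. Let $M\to\infty$ with $m/M\to\rho$, then $N\to\infty$, and then $\rho\to0$. The ratio of each rate to its entry below tends to one, whether upper or lower limits are taken at the inner stages (in probability, for $\lambda_{\rm rand}$).

| Dimension | $\lambda_{\rm rand}(m,c)$ | $\lambda_{\rm opt}(m,c)$ |
|---|---|---|
| $\kappa=1$ | $\rho^2$ | $\pi^2\rho^2$ |
| $\kappa=2$ | $4\pi\rho/\log(1/\rho)$ | $4\pi\rho/\log(1/\rho)$ |
| $\kappa\ge3$ | $\rho/g_\kappa(0)$ | $\rho/g_\kappa(0)$ |

In this limit, design gains exactly a factor $\pi^2$ on the ring and nothing in higher dimensions.

## V. Conclusion

We have determined the best rate available to the estimator of [3] under local unobservability, up to a sharp factor four in local rank and batch size. Under Assumption 2 and condition (2), random cosine features reach this benchmark with no knowledge of the graph. We have not tried to optimize condition (2). Directed networks, and the joint choice of features and step size, remain open.

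## Appendix

### A. A Capacity Inequality

For $M=1$, the following lemma is a form of the classical subadditivity of capacity. Its point is that the matrices $V_i$ need not commute.

**Lemma 6.** Let $A\succ0$ be an $n\times n$ matrix with nonpositive off-diagonal entries, and let $K=A^{-1}$. Let $u\in\mathbb R^n$ be nonnegative, and put $\psi=Ku$ and $U=u\otimes I_M$. For every $(m,c)$-design,

$$\frac1M\operatorname{Tr}\big[U^\top(A\otimes I_M+\mathrm{diag}[V_i])^{-1}U\big]\ge u^\top\psi-\sum_iT_i\psi_i^2,\tag{3}$$

where $T_i=(1/c+K_{ii}/\rho)^{-1}$.

*Proof.* We first record a discrete diamagnetic inequality (compare [18]). Let $A'$ be a principal submatrix of $A$, and let $X'=A'\otimes I_M+\mathrm{diag}[W_a]$ with $W_a\succeq0$. For $\beta>\|X'\|$, each block of $I-X'/\beta$ has norm at most the corresponding entry of the nonnegative matrix $I-A'/\beta$. Comparing Neumann series gives

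$$\|[X'^{-1}]_{ab}\|\le[A'^{-1}]_{ab}.\tag{4}$$

Now add $V_1,\dots,V_n$ to $A\otimes I_M$ one at a time. The trace in (3) starts at $Mu^\top\psi$. Let $X$ be the matrix just before $V_j$ is added, and let $R=X^{-1}$. Writing $*$ for the indices other than $j$, block inversion gives

$$[RU]_j=R_{jj}Z,\qquad Z=u_jI_M-X_{j*}X_{**}^{-1}U_* .$$

By (4), the signs of $A$ and $u$, and the same inversion formula for $A$,

$$\|Z\|\le u_j-A_{j*}A_{**}^{-1}u_*=\psi_j/K_{jj}.$$

Put $Y=V_j^{1/2}R_{jj}V_j^{1/2}$ and $W=V_j^{1/2}(I+Y)^{-1}V_j^{1/2}$. Since $R_{jj}\preceq K_{jj}I$, we have $R_{jj}^2\preceq K_{jj}R_{jj}$. By the Woodbury identity, adding $V_j$ lowers the trace by

$$\operatorname{Tr}[Z^\top R_{jj}WR_{jj}Z]\le\|Z\|^2K_{jj}\operatorname{Tr}[WR_{jj}]\le\frac{\psi_j^2}{K_{jj}}\operatorname{Tr}[Y(I+Y)^{-1}].$$

The matrix $Y$ has rank at most $m$ and trace at most $cMK_{jj}$. As $y/(1+y)$ is increasing and concave,

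$$\operatorname{Tr}[Y(I+Y)^{-1}]\le m\,\frac{cK_{jj}/\rho}{1+cK_{jj}/\rho}=MK_{jj}T_j .$$

Summing the decreases over $j$ proves (3). $\blacksquare$

### B. Proof of Theorem 1

Fix a design with rate $\lambda\ge0$, and fix $\tau>0$. Put $r=\sqrt k-1\in(0,1]$ and $p=r/(1+r)$. Let $\mathcal S$ be the set of $s\in\mathbb R^n$ such that

- (a) $s_i+r^2\lambda\ge\tau$ for all $i$;
- (b) $L+\mathrm{diag}[s_i]\succeq p\,\mathrm{diag}[s_i+\lambda]$;
- (c) $s_i+r^2\lambda\ge kT_i(s)+\tau$ for all $i$.

Conditions (a) and (b) imply $s_i+\lambda\ge\tau$ and $L+\mathrm{diag}[s_i]\succeq p\tau I$. Hence (c) is meaningful, and $\mathcal S$ is closed and bounded below. Since $T_i<c$, it contains all large constant vectors. Choose $s\in\mathcal S$ minimizing $\sum_is_i$. Because $T_i>0$, condition (a) is strict.

We claim that (b) is strict as well. Otherwise, the difference of its two sides is a singular positive semidefinite matrix with nonpositive off-diagonal entries. Taking absolute values of coordinates does not increase its quadratic form, so it has a nonnegative unit null vector $\psi$. Set

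$$u_i=p(s_i+\lambda)\psi_i\ge0,\qquad E=\sum_i(s_i+\lambda)\psi_i^2 .$$

Then $\psi=K(s)u$ and $u^\top\psi=pE$. Apply Lemma 6 with $A=L+\mathrm{diag}[s_i]$. Since $B\succeq\lambda I$, the left side of (3) is at most $\sum_iu_i^2/(s_i+\lambda)=p^2E$. Therefore

$$k\sum_iT_i(s)\psi_i^2\ge kp(1-p)E=rE .$$

Averaging (c) with weights $\psi_i^2$ now gives $E-(1-r^2)\lambda\ge rE+\tau$, that is,

$$(1-r)\big(E-(1+r)\lambda\big)\ge\tau.\tag{5}$$

On the other hand,

$$0\le\psi^\top L\psi=pE-(E-\lambda)=\lambda-\frac{E}{1+r}.$$

As $r\le1$, this contradicts (5) and proves the claim.

Suppose that (c) is strict at some $i$. Lowering $s_i$ slightly preserves (a), (b), and (c) at $i$. It increases $K(s)$ in the semidefinite order, so no $T_j$ increases, and (c) is preserved at the other indices. This contradicts minimality.

Hence $kT_i(s)-s_i=r^2\lambda-\tau$ for every $i$, and $\Lambda(k\rho,kc)\ge r^2\lambda-\tau$. Let $\tau\to0$. $\blacksquare$

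### C. Two Lemmas on Random Features

Call a random vector $h\in\mathbb R^M$ *$\varepsilon$-regular* if

$$\|\mathbb E[hh^\top]-I\|\le\varepsilon\quad\text{and}\quad\operatorname{Var}(h^\top Sh)\le3\|S\|_F^2\ \text{ for all symmetric }S.$$

**Lemma 7.** Under Assumption 2, with probability at least $1-24/M$ over $(\nu_l,b_l)_{l\in[M]}$, the vector $h(x)$ with $x\sim\mathcal N(0,\sigma_x^2I_d)$ is $(1/M)$-regular.

*Proof.* Let $\tilde h_l=\sqrt2\cos\varphi_l$, with independent uniform phases $\varphi_l$. Then $\mathbb E[\tilde h\tilde h^\top]=I$ and

$$\operatorname{Var}(\tilde h^\top S\tilde h)=2\sum_{l\ne l'}S_{ll'}^2+\frac12\sum_lS_{ll}^2\le2\|S\|_F^2 .$$

A product of $j\in\{2,4\}$ coordinates of $h(x)$ is $2^{j/2}$ times an average of terms $\exp(\mathrm i\sum_lz_l(\nu_l^\top x+b_l))$ with $z\in\mathbb Z^M$. The terms with $z=0$ give the corresponding moment of $\tilde h$. For $z\ne0$, the expectation over $x$ has modulus $\exp(-\sigma_x^2\|\sum_lz_l\nu_l\|^2/2)$. Its mean over the frequencies is $(1+\sigma_x^2\|z\|^2)^{-d/2}\le M^{-6}$.

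Let $\Delta$ be the sum of the absolute differences between the moments of $h$ and $\tilde h$, over all ordered pairs and quadruples of indices. Then $\mathbb E\Delta\le(2M^2+4M^4)M^{-6}\le6M^{-2}$. By Markov's inequality, $\Delta\le1/(4M)$ with probability at least $1-24/M$.

On this event, $\|\mathbb E[hh^\top]-I\|\le\Delta$. If $\|S\|_F=1$, then $|S_{ll'}|\le1$ and $|\operatorname{Tr}S|\le\sqrt M$. Thus $\operatorname{Var}(h^\top Sh)\le2+\Delta+2\sqrt M\Delta\le3$. $\blacksquare$

**Lemma 8.** Let $A\succ0$ be $n\times n$, let $\gamma>0$, and put $D_i=\gamma^{-1}+M[A^{-1}]_{ii}$. Suppose that $0<\varepsilon\le1/20$ and $m\ge2\varepsilon^{-5}$. Let $h_{ij}$, for $i\in[n]$ and $j\in[m]$, be independent $\varepsilon$-regular vectors. With probability at least $1-n\exp(-\sqrt{\varepsilon^5m/8})$,

$$A\otimes I_M+\mathrm{diag}\Big[\gamma\sum_jh_{ij}h_{ij}^\top\Big]\succeq(1-12\varepsilon)\,\mathrm{diag}[m/D_i]\otimes I_M .\tag{6}$$

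*Proof.* Set $\eta=\sqrt{2/(\varepsilon m)}\le\varepsilon^2$ and $\zeta_i=(1-11\varepsilon)/D_i$. We maintain a matrix $X\succ0$, initially $A\otimes I_M$, with inverse $R$. For each of the $nm$ vectors in turn, we perform two operations.

- *Retreat.* While some $i$ has $\|R_{ii}\|>2\eta D_i$, add $(\eta D_i)^{-1}I$ to $X_{ii}$.
- *Advance.* If the next vector $h$ belongs to agent $j$, subtract $\zeta_jI$ from $X_{jj}$. Then reveal $h$ and add $\gamma hh^\top$ to $X_{jj}$.

Let $Z_i$ be the cumulative change in $\operatorname{Tr}R_{ii}$ caused by advances. We stop and declare failure as soon as $Z_i>\varepsilon D_i$ for some $i$.

**Retreats.** A retreat decreases $R$. At agent $i$, it replaces $R_{ii}$ by $(R_{ii}^{-1}+(\eta D_i)^{-1}I)^{-1}$, whose norm is at most $\eta D_i$. It therefore lowers $\operatorname{Tr}R_{ii}$ by at least $\eta D_i$. Until failure, we have

$$\gamma^{-1}+\operatorname{Tr}R_{ii}\le(1+\varepsilon)D_i,\tag{7}$$

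and there are at most $2/\eta$ retreats at $i$. Together they add at most $2/(\eta^2D_i)=\varepsilon m/D_i$ times the identity to $X_{ii}$. If there is no failure, positivity of the final matrix gives (6).

**Advances.** Condition on the past, and consider an advance at $j$. Since $\zeta_j\|R_{jj}\|\le2\eta$, the matrix after the subtraction dominates $(1-2\eta)X$. It is thus positive definite, and its inverse $\hat R$ satisfies $\hat R\preceq(1+\varepsilon)R$. The Woodbury identity gives

$$\hat R-R=\hat R_{\cdot j}(\zeta_j^{-1}I+\hat R_{jj})^{-1}\hat R_{j\cdot}\preceq\zeta_j\hat R_{\cdot j}\hat R_{j\cdot}.$$

Fix $i$, and put

$$S=\hat R_{ji}\hat R_{ij},\qquad q=\operatorname{Tr}S,\qquad Y_1=h^\top Sh,\qquad Y_2=\gamma^{-1}+h^\top\hat R_{jj}h.$$

By the Sherman–Morrison formula, the increment of $Z_i$ is at most $\zeta_jq-\xi$, where $\xi=Y_1/Y_2$. Positivity of $\hat R$ implies $S\preceq\|\hat R_{ii}\|\hat R_{jj}$, so

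$$0\le\xi\le\|\hat R_{ii}\|\le3\eta D_i.\tag{8}$$

Regularity and (7) give $\mathbb EY_1\ge(1-\varepsilon)q$ and $\mathbb EY_2\le(1+\varepsilon)^3D_j$. They also give

$$\operatorname{Cov}(Y_1,Y_2)\le3\|S\|_F\|\hat R_{jj}\|_F\le3q(1+\varepsilon)^{3/2}\sqrt{2\eta}\,D_j\le5\varepsilon D_j\,\mathbb EY_1 .$$

Hence $\mathbb E[Y_1Y_2]\le(1+9\varepsilon)D_j\,\mathbb EY_1$. By Cauchy–Schwarz, $(\mathbb EY_1)^2\le\mathbb E[\xi]\,\mathbb E[Y_1Y_2]$, and therefore

$$\mathbb E\xi\ge(1-10\varepsilon)q/D_j.\tag{9}$$

**Probability of failure.** Let $\beta_i=\varepsilon/(2\eta D_i)$. For $0\le y\le2\varepsilon$, we have $e^{-y}\le1-(1-\varepsilon)y$. By (8) and (9),

$$\mathbb Ee^{-\beta_i\xi}\le\exp\big(-\beta_i(1-\varepsilon)\mathbb E\xi\big)\le e^{-\beta_i\zeta_jq}.$$

The stopped process $e^{\beta_iZ_i}$ is thus a nonnegative supermartingale starting at one. By the maximal inequality, $Z_i$ exceeds $\varepsilon D_i$ with probability at most $e^{-\varepsilon^2/(2\eta)}=\exp(-\sqrt{\varepsilon^5m/8})$. A union bound over $i$ completes the proof. $\blacksquare$

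### D. Proof of Theorem 2

Throughout, condition on features for which the conclusion of Lemma 7 holds, and put $\gamma=c/m$.

**Part (i).** Fix an admissible $s$. Apply Lemma 8 with $A=L+\mathrm{diag}[s_i]$ and with $\varepsilon/20$ in place of $\varepsilon$. For $C$ large enough, (2) ensures its hypotheses and a failure probability of at most $\delta$. Since $m/D_i=T_i(s)$, we obtain

$$\lambda_{\min}(B)\ge\min_i\{(1-\varepsilon)T_i(s)-s_i\}.$$

The probability bound does not depend on $s$. The claim follows by taking a maximizing sequence and using continuity of probability.

**Part (ii).** Since $T_i\le c$, we have $\Lambda((1-\varepsilon)\rho,(1-\varepsilon)c)\ge\Lambda(\rho,c)-\varepsilon c$. The lower bound follows from part (i) and monotonicity of $\Lambda$.

For the upper bound, we use the standard leave-one-out argument. Let $R(z)=(B-zI)^{-1}$, and define the $n\times n$ matrix $F_{ab}(z)=M^{-1}\operatorname{Tr}R_{ab}(z)$. Fix $z<0$, and write $h_{aj}=h(x_{aj})$. Taking block traces in $(B-zI)R=I$ gives

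$$[(L-zI)F]_{ab}+\frac\gamma M\sum_{j=1}^m\frac{h_{aj}^\top R^{(aj)}_{ab}h_{aj}}{1+\gamma h_{aj}^\top R^{(aj)}_{aa}h_{aj}}=\mathbf 1_{a=b},$$

where $R^{(aj)}$ is the resolvent with $h_{aj}$ removed.

Both resolvents have norm at most $1/|z|$, and their difference has rank at most one. Regularity, applied to the symmetric part of $R^{(aj)}_{ab}$, therefore shows that $M^{-1}h_{aj}^\top R^{(aj)}_{ab}h_{aj}-F_{ab}\to0$ in $L^2$, uniformly in $j$. The denominators are at least one. Consequently, in probability,

$$\big(L+\mathrm{diag}[w_a(z)-z]\big)F(z)\to I,\qquad w_a(z)=\Big(\frac1c+\frac{F_{aa}(z)}\rho\Big)^{-1}.\tag{10}$$

Suppose that $\mathbb P(\lambda_{\min}(B)\ge\lambda_0)$ does not tend to zero for some $\lambda_0>\Lambda(\rho,c)$. Pass to a subsequence on which this probability is bounded below and (10) holds almost surely for all rational $z<0$. There is then an outcome for which these limits hold and $\lambda_{\min}(B)\ge\lambda_0$ infinitely often.

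Along those indices, the functions $F$ are analytic and locally uniformly bounded on $\mathbb C\setminus[\lambda_0,\infty)$. By Montel's theorem, they have a subsequential limit, again denoted $F$. It is positive semidefinite for real $z<\lambda_0$, so the corresponding $w_a$ are real analytic there. Thus (10) holds with equality on all of $(-\infty,\lambda_0)$.

For such $z$, put $s_a=w_a(z)-z$. Then $K(s)=F(z)\succ0$ and $T_a(s)-s_a=z$ for every $a$. This gives $\Lambda(\rho,c)\ge\lambda_0$, a contradiction. $\blacksquare$

### E. Proof of Theorem 3

**Part (i).** By Theorem 2(i), monotonicity of $\Lambda$, and Theorem 1,

$$\lambda_{\rm rand}(m',c')\ge\Lambda(k\rho,kc)\ge(\sqrt k-1)^2\lambda_{\rm opt}(m,c)$$

with the stated probability.

**Part (ii).** We first simplify (1) on a vertex-transitive graph. The function

$$1/K_{ii}(s)=\min\{f^\top(L+\mathrm{diag}[s_j])f:\ f_i=1\}$$

is concave in $s$, and $T_i$ is an increasing concave function of it. The objective in (1) is therefore concave and invariant under automorphisms. By averaging, constant vectors suffice:

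$$\Lambda(\rho,c)=\sup_{s>0}\{T(s)-s\},\qquad T(s)=\Big(\frac1c+\frac{g(s)}\rho\Big)^{-1},\tag{11}$$

where $g(s)=n^{-1}\operatorname{Tr}(L+sI)^{-1}$.

On the complete graph, $ng(s)=1/s+(n-1)/(n+s)$. Put $c_0=c/(1+c)$. Only $s\le kc$ matters in the supremum defining $\Lambda(k/n,kc)$. By uniform convergence on this range,

$$\lim_{n\to\infty}\Lambda(k/n,kc)=\sup_{s>0}\Big\{\frac{kc_0s}{c_0+s}-s\Big\}=(\sqrt k-1)^2c_0.\tag{12}$$

Now let $M=nm$ and $V_i=cn\Pi_i$, where the $\Pi_i$ are orthogonal projections of rank $m$ that sum to $I_M$. This is an $(m,c)$-design. It can be realized with features bounded by $\sqrt2$, by dividing the discrete cosine basis, scaled by $\sqrt M$, among the agents.

The matrix $B$ is then a direct sum of copies of $L$ with $cn$ added to one diagonal entry. Each copy has the eigenvalue $n$ with multiplicity $n-2$, together with the two eigenvalues of

$$\begin{pmatrix}n-1+cn&-\sqrt{n-1}\\-\sqrt{n-1}&1\end{pmatrix}.$$

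This matrix has determinant $cn$ and trace $(1+c)n$, so both its eigenvalues are at least $c_0$. Hence $\lambda_{\rm opt}(m,c)\ge c_0$. Choose $n$ large in (12) and apply Theorem 2(ii). $\blacksquare$

### F. Proof of Corollary 4

Let $f\in\mathbb R^n$ and $s>0$. Choose $j$ with $f_j^2\le\|f\|^2/n$. Applying Cauchy–Schwarz along a simple path from $i$ to $j$ gives

$$f_i^2-f_j^2\le2\|f\|\sqrt{f^\top Lf}\le s^{-1/2}f^\top(L+sI)f .$$

Thus $[(L+sI)^{-1}]_{ii}\le s^{-1/2}+(ns)^{-1}$. For $s=\rho^2/16$, this is at most $8/\rho$, so $T_i\ge\rho^2/9$. Theorem 2(i) gives $\lambda_{\rm rand}\ge\rho^2/10-\rho^2/16\ge\rho^2/27$.

For the ring, we use the dimension count behind the interlacing bound of [7]. Let $j=\lfloor n\rho\rfloor+1$. The lowest $j$ eigenvectors of $L$, tensored with $\mathbb R^M$, span a space of dimension $jM>nm$. This space meets the kernel of $\mathrm{diag}[V_i]$ nontrivially. Hence

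$$\lambda_{\rm opt}(m,c)\le4\sin^2\big(\pi\lfloor j/2\rfloor/n\big)\le\pi^2(\rho+1/n)^2,\tag{13}$$

which is at most $16\rho^2$ when $n\rho\ge4$. $\blacksquare$

### G. Proof of Proposition 5

For each $s>0$, the function $g(s)$ in (11) is a Riemann sum that tends to $g_\kappa(s)$ as $N\to\infty$.

**Dimensions $\kappa\ge2$.** Let $\ell=\ell(\rho)$ be the rate in the table. As $s\to0$, we have $g_2(s)\sim\log(1/s)/(4\pi)$, and $g_\kappa(s)\to g_\kappa(0)<\infty$ for $\kappa\ge3$. In the iterated limit, it follows that $T(a\ell)\sim\ell$ for every fixed $a>0$. Taking $a$ small in (11) and using Theorem 2(ii) gives $\lambda_{\rm rand}\ge(1-o(1))\ell$.

For a design of rate $\lambda$, apply Lemma 6 with $A=L+sI$ and $u=(1,\dots,1)^\top$. It gives $1/(\lambda+s)\ge1/s-T(s)/s^2$. Whenever $s>T(s)$, we therefore have

$$\lambda_{\rm opt}\le\frac{sT(s)}{s-T(s)} .$$

Taking $s=a\ell$ with $a$ large gives $\lambda_{\rm opt}\le(1+o(1))\ell$.

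Finally, on a fixed graph, Lemma 7 shows that the random matrices satisfy $\operatorname{Tr}V_i/M\to c$ in probability. After division by $1+o(1)$, they form an $(m,c)$-design. Thus $\lambda_{\rm rand}\le(1+o(1))\lambda_{\rm opt}$, and both asymptotics follow.

**The ring, random features.** Here $g_1(s)=(s^2+4s)^{-1/2}$. The Green function of the ring is the periodization of that of $\mathbb Z$, so $g\ge g_1$. Hence $T(s)\le\rho(s+2\sqrt s)$, and (11) gives $\Lambda\le\rho^2/(1-\rho)$. At $s=\rho^2$, we have $T(s)-s\sim\rho^2$. Theorem 2(ii) then gives $\lambda_{\rm rand}\sim\rho^2$.

**The ring, optimal features.** The upper bound is (13), which holds for every $c>0$. For the lower bound, split $\mathbb R^M$ into $J=\lceil M/m\rceil$ orthogonal subspaces of dimension at most $m$. For $n\ge J^2$, cut the ring into arcs of $J$ or $J+1$ agents. Give the $a$-th agent of each arc $c/\rho$ times the projection onto the $a$-th subspace, and give any extra agent the zero matrix.

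Then $B$ is a direct sum of matrices $L+(c/\rho)\,\mathrm{diag}[\mathbf 1_{i\in\Omega}]$, where consecutive points of $\Omega$ are at most $J+1$ apart. Write $f=f_0+f_1$, where $f_1$ interpolates $f$ linearly between the points of $\Omega$. By convexity,

$$\|f_1\|^2\le(J+1)\sum_{i\in\Omega}f_i^2.$$

The vector $f_0$ vanishes on $\Omega$ and satisfies $f_0^\top Lf_1=0$. The smallest Dirichlet eigenvalue of a path therefore gives

$$f^\top Lf\ge f_0^\top Lf_0\ge\mu\|f_0\|^2,\qquad\mu=4\sin^2\frac{\pi}{2(J+1)}.$$

By the triangle inequality and Cauchy–Schwarz,

$$\|f\|^2\le\Big(\frac1\mu+\frac{(J+1)\rho}c\Big)\Big(f^\top Lf+\frac c\rho\sum_{i\in\Omega}f_i^2\Big).$$

The first factor is asymptotic to $1/(\pi^2\rho^2)$, which completes the proof. $\blacksquare$
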